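# Coded Selective MPC: Small Leakage for Key-Value Statistics Is Equivalent to Local Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective MPC aggregates key-value data cheaply because the servers see the keys and only add up shares. Its leakage guarantee is pure differential privacy with $\epsilon>0.48$, and it needs an honest majority. We characterize what it takes to remove these limitations. With $\ell$ servers, of which $c$ collude, there is a threshold at $\epsilon^*=\ln\frac{\ell}{\ell-c}$. Above it, one short message per client suffices. Below it, exact additive aggregation is equivalent to linear locally decodable codes. Codes remain necessary for approximate answers and arbitrary post-processing of a linear sketch. On the constructive side, we obtain exact aggregation with leakage $2^{-\kappa}$ against all but one server, without computational assumptions. For $n$ keys, each pair costs a number of bits polynomial in $\kappa$ and polylogarithmic in the problem size, and about $n^{1+\gamma}$ dummies suffice for any fixed $\gamma>0$. Finally, we show that a sketch-based solution to an open problem of Ghazi, Kumar and Manurangsi on shuffled histograms would give locally decodable codes of near-linear length and polylogarithmic query complexity.

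## 1 Introduction

Telemetry systems collect key-value pairs from many clients and report the frequency and mean value of each key. When no single party is trusted, the pairs can be secret shared among a few computation nodes. Hiding the keys is the expensive part. Without computational assumptions, the standard options are to upload a vector as long as the key domain or to run a secure computation on every record.

Humphries, Akhavan Mahdavi, Veitch and Kerschbaum [1] proposed a third option, *selective MPC*. Each pair travels anonymously to a random subset of the nodes, with its key visible. A geometric number of dummies is added for each key. The nodes add their shares locally, so their joint computation does not grow with the number of records. Each node's view is differentially private (DP), but the guarantee never falls below $\epsilon\approx0.48$ per pair, and it vanishes once half of the nodes collude. The authors suggest tightening the analysis to lower this floor.

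We ask what *any* protocol with local aggregation must do to have small leakage. The answer is that it must contain a locally decodable code, a code in which each message symbol can be recovered from a few random positions. The possible messages are the positions of the code, and a client's messages are the decoder's queries.

Our contributions are the following.

- **An equivalence.** For every fixed leakage below $\epsilon^*=\ln\frac{\ell}{\ell-c}$, linear protocols and linear locally decodable codes can be converted into each other (Theorems 2 and 3). The threshold is sharp.
- **Negligible leakage.** Two nodes suffice for exact key-value aggregation with polylogarithmic uploads and information-theoretic security (Theorem 1).
- **A robust converse.** Codes remain necessary for noisy protocols with nonlinear post-processing, almost up to the sampling error (Theorem 4).
- **A consequence for the shuffle model.** For sketch-based analyzers, an open question on pure-DP histograms [2, 3] is at least as hard as an open problem in coding theory. Linear codes with the same parameters would answer it, given a dummy generator (Corollary 3 and Theorem 5).

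## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbours* if one is obtained from the other by replacing one client's input with the empty input $\bot$. A random variable is $\epsilon$-DP if the probability of each event changes by a factor of at most $e^\epsilon$ between neighbours. Post-processing preserves this property.

### 2.2 Locally Decodable Codes

A code $\mathrm{Enc}:\{\pm1\}^k\to\Sigma^N$ has *dimension* $k$ and *length* $N$. It is $(T,\sigma)$-*smooth* with advantage $\zeta$ if each bit has a decoder that

- reads at most $T$ positions,
- reads any given position with probability at most $\sigma/N$, and
- is correct with probability at least $1/2+\zeta$ on every codeword.

The decoder keeps advantage $\zeta/2$ when a $\zeta/(2\sigma)$ fraction of positions is corrupted. Conversely, every locally decodable code is smooth [4].

A *linear* $(T,\sigma)$-code modulo $Q$ consists of vectors $\varphi(1),\dots,\varphi(N)\in\mathbb Z_Q^n$ and, for each $k\in[n]$, a random set $D_k$ of exactly $T$ positions. The vectors indexed by $D_k$ span the unit vector $e_k$, and $\Pr[\mu\in D_k]\le\sigma/N$ for every $\mu$. In particular, $T\le\sigma$. The code is *additive* if always $\sum_{\mu\in D_k}\varphi(\mu)=e_k$.

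A linear code can be made additive in two ways.

1. Use positions $(\mu,a,b)\in[N]\times\mathbb Z_Q\times\{0,1\}$ with vector $a\varphi(\mu)$. Replace a query having coefficient $a$ by $(\mu,a',0)$ and $(\mu,a-a',1)$, with $a'$ uniform. This gives a $(2T,2\sigma)$-code of length $2QN$.
2. Use positions $(\mu,j,b)$ with vector $b2^j\varphi(\mu)$, and write coefficients in binary. This multiplies $T$, $\sigma$ and $N$ by $O(\log Q)$.

## 3 Problem Statement

### 3.1 Notation

There are $m$ clients, $n$ keys and $\ell$ nodes. In the *key-value problem*, a client holds at most $\lambda$ pairs, with distinct keys and values in $\{0,\dots,V\}$. We want the frequency and the value sum of each key, which determine its mean. In the *frequency problem*, a client holds one key or $\bot$. Theorem 1 concerns the key-value problem, and the other theorems concern the frequency problem.

We identify a multiset with its vector of multiplicities. Thus $M\le y$ denotes containment and $|M|$ denotes size. Maps from messages to an abelian group extend additively to multisets.

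### 3.2 Assumptions

As in [1], parties are semi-honest and channels are private and anonymous. A node sees only the multiset of messages addressed to it. Up to $c\ge1$ nodes collude. A protocol has *leakage* $\epsilon$ if the joint view of every $c$ nodes during data collection is $\epsilon$-DP. We write
$$\epsilon^*=\ln\frac{\ell}{\ell-c}.$$
The case $c=\ell$, where $\epsilon^*=\infty$, is the shuffle model.

### 3.3 System Architecture

Let $\mathcal M$ be a finite set of messages, each of which includes its destination. A client with input $x$ sends a random multiset $M(x)$. An optional dummy generator sends a multiset $Y_0$. All parties use independent randomness, and $Y$ denotes the sum of everything sent.

We consider two forms of local aggregation.

- A protocol is **linear** if there is a map $\varphi:\mathcal M\to\mathbb Z_Q^n$ such that always $\varphi(M(k))=e_k$ and $\varphi(M(\bot))=\varphi(Y_0)=0$. Each node then obtains an additive share of the frequencies by summing over its messages. For key-value data we use $2n$ coordinates. Selective MPC is linear.
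- A protocol **uses an $s$-bit sketch** if its output is an arbitrary randomized function of $\varphi(Y)$. Here $\varphi$ maps $\mathcal M$ to any abelian group of order at most $2^s$.

A protocol has *error* $\alpha\ge1$ if, when all clients hold independent uniform keys, every frequency estimate is within $\alpha$ of the truth with joint probability at least $7/8$.

## 4 Preliminary Solutions

**Dense sharing.** Each client additively shares $e_k$ among the nodes. This is linear and has zero leakage, but it costs $\Omega(n)$ bits per client.

**Tagged sharing.** Each client shares the key itself and attaches the same random tag to every share. The messages are short and leak nothing. However, the nodes must process each record jointly. This example shows that a lower bound for $c<\ell$ must restrict how the nodes aggregate.

**Visible keys.** Each client sends its key to one random node, among geometric dummies. Lemma 1 below shows that the leakage approaches $\epsilon^*$ as the number of dummies grows. It goes no lower, because a coalition occasionally sees no copy of key $k$. It then knows that any client holding $k$ chose an honest node.

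To pass the threshold, the absence of a few messages must not rule out any key. Every key therefore needs many different encodings, which is what a locally decodable code provides.

## 5 Protocol Description

An *encoding* over an alphabet $\mathcal A$ maps each input $x$ to a random multiset $E(x)$ of a fixed size $T_0$. It comes with a map $\varphi$ on $\mathcal A$ such that $\varphi(E(x))$ is the client's contribution to the totals.

### 5.1 Data Collection Phase

Let $\rho\in(0,1)$. Unless stated otherwise, $\rho=e^{-1/T_0}$.

1. Each client picks one node uniformly at random. It sends all of $E(x)$ to that node, as separate anonymous messages marked *add*.
2. For each ordered pair $(j,j')$ of distinct nodes and each $\mu\in\mathcal A$, the dummy generator independently draws $i\ge0$ with probability $(1-\rho)\rho^i$. It sends $i$ copies of $\mu$ marked *add* to node $j$, and $i$ copies marked *subtract* to node $j'$.

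The expected number of dummy messages is at most $2\ell^2|\mathcal A|T_0$.

### 5.2 Encodings

**Code encoding.** Take an additive $(T,\sigma)$-code of length $N$. We treat $\bot$ as a key with $e_\bot=0$, by appending $N$ zero vectors and letting $D_\bot$ be a random $T$-subset of them. This doubles $N$ and $\sigma$, and we keep the same names. We may also increase $N$ without changing $T$ or $\sigma$, by repeating every position and querying a random copy.

Let $\mathcal A=\{+,-\}\times[N]$ and $\varphi(\pm\mu)=\pm\varphi(\mu)$. The encoding $E(k)$ contains $+\mu$ for each $\mu\in D_k$. It also contains $L$ *cover pairs* $\{+\mu_i,-\mu_i\}$, with the $\mu_i$ independent and uniform. Thus $T_0=T+2L$ and $\varphi(E(k))=e_k$.

**Curve encoding.** This encoding Shamir-shares each pair, including the digits of its key. Choose integers $d\ge1$ and $u\ge2$, and set
$$r=\lceil\log_u(n+1)\rceil,\qquad P=dru+1,\qquad Q=\prod_{\substack{P<p\le2P\\p\text{ prime}}}p.$$
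Assign distinct points $x_k\in\{0,\dots,u-1\}^r$ to the keys and to one null key. Pad each input to exactly $\lambda$ pairs using the null key.

For its $j$th pair $(k,v)$ and each prime $p\mid Q$, the client draws a uniformly random curve $F:\mathbb F_p\to\mathbb F_p^{r+1}$ of degree at most $d$ with $F(0)=(v,x_k)$. It includes the messages $(j,p,t,F(t))$ for all $t\ne0$.

Let $L_k$ be the Lagrange polynomial that equals one at $x_k$ and zero on the rest of the grid. Its total degree is at most $r(u-1)$. Using the Chinese remainder theorem, define $\varphi(j,p,t,(x_0,x))\in\mathbb Z_Q^{2n}$ to be
$$-\big(L_k(x),\ x_0L_k(x)\big)_{k\in[n]}\pmod p,$$
and zero modulo the other primes.

*Correctness.* On the curve, each of these polynomials has degree at most $dru\le p-2$. Such a polynomial sums to zero over $\mathbb F_p$, so minus its sum over $t\ne0$ is its value at zero. The pair therefore contributes $(1,v)$ to key $k$ and nothing elsewhere.

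### 5.3 Computation Phase

Each node adds or subtracts $\varphi(\mu)$ for every message it receives. The dummies cancel across nodes, so the nodes hold additive shares of the exact totals modulo $Q$. They can now add noise and compute means as in [1].

### 5.4 Implementation Considerations

The dummy generator can be removed. A geometric variable is a sum of $h$ independent negative binomial variables of shape $1/h$. If at least $h$ clients are honest, every client can generate one such part of each dummy count. Surplus parts are post-processing, and the expected number of dummies grows by a factor of $m/h$.

## 6 Privacy

For a multiset $y$ over $\mathcal A$, define
$$\pi_x(y)=\Pr[E(x)\le y],\qquad \Delta=\sup_{x,x',y}|\pi_x(y)-\pi_{x'}(y)|.$$
Geometric dummies reduce privacy to these containment probabilities. Selecting one node then turns an additive bound into a multiplicative one.

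**Lemma 1.** *For $c<\ell$, the protocol has leakage at most*
$$\ln\Big(1+\frac{c}{\ell-c}\,\rho^{-T_0}\Delta\Big).$$
*For $\rho=e^{-1/T_0}$, this is at most $e\ell\Delta$.*

Visible keys, with a null key for $\bot$, have $T_0=\Delta=1$. Letting $\rho\to1$ gives every leakage above $\epsilon^*$. The two encodings of Section 5.2 make $\Delta$ small.

**Theorem 1.** *Fix $\gamma\in(0,1]$. Let $\ell\ge2$, $\epsilon\in(0,1]$ and $\Lambda=\log_2(2\ell mnV/\epsilon)$. There is an explicit linear protocol for the exact key-value totals with leakage $\epsilon$ against $\ell-1$ colluding nodes. Each client sends $\lambda\Lambda^{O(1/\gamma)}$ bits. The expected number of dummies is $\ell^2\lambda^2\Lambda^{O(1/\gamma)}n^{1+\gamma}$.*

**Theorem 2 (codes give protocols).** *Fix $c<\ell$ and $\epsilon>0$. An additive $(T,\sigma)$-code of dimension $n$ and length $N$ gives a linear protocol for $n$ keys with leakage $\epsilon$. It has $O(\sigma)$ messages per client, $|\mathcal M|=O(N+\sigma^2)$, and $O(\sigma|\mathcal M|)$ expected dummies.*

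Appendix A proves all three statements.

## 7 Security

Apply Theorem 1 with $\epsilon=2^{-\kappa}/m$, and empty the clients' inputs one at a time. A coalition's view on any dataset is then within statistical distance $2^{-\kappa}$ of its view on the empty dataset. The data collection phase can therefore be simulated without the data.

The release also needs no computational assumption. Each node can add its own discrete Laplace noise, calibrated for $\epsilon_{\rm out}$-DP, to its share and publish the result. For a coalition of $\ell-1$ nodes, the honest node's publication equals the noisy totals minus shares that the coalition already knows. That noise is independent of the coalition's view, so the whole execution is $(\epsilon+\epsilon_{\rm out})$-DP. Smaller coalitions see a post-processing of this view. The noise has $\ell$ times the variance of the central mechanism.

## 8 Privacy Limitations

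In this section, constants may depend on $\ell,c,\epsilon$ and $\gamma$.

**Theorem 3 (linear protocols give codes).** *Fix $\epsilon<\epsilon^*$. A linear protocol for $n$ keys with leakage $\epsilon$ and at most $T$ messages per client gives an additive $(T,O(T^3))$-code of dimension $n$ and length at most $3T|\mathcal M|$.*

Together with Theorem 2 and Section 2.2, this gives an equivalence. We state its constant-message case.

**Corollary 1.** *Fix $c<\ell$ and $0<\epsilon<\epsilon^*$, and let $b=b(n)\ge\log Q$. Linear protocols modulo $Q$ with leakage $\epsilon$ and $O(1)$ messages of $O(b)$ bits per client exist if and only if linear $(O(1),O(1))$-codes modulo $Q$ of dimension $n$ and length $2^{O(b)}$ exist.*

Since the final statistics are noisy, one might hope to avoid codes by giving up exactness. Clients could drop out or contribute errors, and the analyzer could decode nonlinearly. No code is visible in such a protocol, but one can still be extracted.

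**Theorem 4 (approximate protocols give codes).** *Fix $c\le\ell$, $\epsilon<\epsilon^*$ and $\gamma\in(0,1]$. There is a constant $C$ for which the following holds. Suppose that a protocol has leakage $\epsilon$ and error $\alpha$, uses an $s$-bit sketch, and satisfies $\mathbb E|M(x)|\le T$ for every $x$, where $T\ge1$. Suppose also that*
$$n\ge C\qquad\text{and}\qquad m\ge C\alpha^{2+\gamma}(s+n).$$
*Then there are codes of dimension $\Omega(n)$, constant advantage and alphabet size $O(\alpha^2T)$ with these parameters.*

1. *There is an $(O(T),O(T^2))$-smooth code of length at most $2|\mathcal M|$. It makes at most $T$ queries if clients never send more than $T$ messages.*
2. *If $c=\ell$ and $\mathbb E|Y_0|\le mT$, there is an $(O(T),O(T))$-smooth code of length at most $4mT$, however long the messages are.*

The proofs are in Appendices B and C. For $s=O(n\log m)$, the condition on $\alpha$ is nearly the weakest possible. The constant estimate $m/n$ already has error $\tilde O(\sqrt{m/n})$ on uniform keys when $m\ge n$.

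Selective MPC sends two shares per pair in its basic setting. Two-query codes over a constant alphabet have exponential length [5], so part 1 gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 4, a protocol with exact answers and at most two messages per client needs messages of $\Omega(n)$ bits.*

For two messages, the required length thus jumps from $O(\log n)$ to $\Omega(n)$ at $\epsilon^*$.

**The shuffle model.** Ghazi et al. [2] asked for communication-efficient pure-DP histograms. Ghazi, Kumar and Manurangsi [3] asked specifically for polylogarithmic communication and nearly optimal error when $n=O(m)$.

**Corollary 3.** *Suppose that, for constant $\epsilon$ and $n=m$, an $\epsilon$-DP shuffle protocol has polylogarithmic error and expected communication. Suppose that each key's estimate is computed from its own sketch of polylogarithmic size. Then there are smooth codes of unbounded dimension $k$ and length $k\,\mathrm{polylog}\,k$, with constant advantage and polylogarithmic query complexity, smoothness and alphabet size.*

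*Proof.* Restrict the inputs and estimates to $n'=m/\log^Bm$ keys, for a large constant $B$. Their sketches have $n'\,\mathrm{polylog}\,m$ bits in total. Apply part 2 of Theorem 4. ∎

The next theorem, proved in Appendix D, goes in the other direction.

**Theorem 5.** *Let $\epsilon,\beta\in(0,1]$. An additive $(T,\sigma)$-code modulo $Q$ of length $N$ gives an $\epsilon$-DP protocol with one node and a dummy generator. Its output is within statistical distance $\beta$ of the frequencies plus independent discrete Laplace noise of scale $8/\epsilon$, reduced modulo $Q$. With $W=(\sigma/\epsilon)\log_2(4m/(\beta\epsilon))$, each client sends $O(W)$ messages and the generator sends $NW^{O(1)}$ in expectation.*

By the binary conversion in Section 2.2, linear codes with the length, query complexity and smoothness of Corollary 3, modulo some $Q=\Theta(m^2)$, would give total communication $m\,\mathrm{polylog}\,m$.

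## 9 Evaluation

Our evaluation is asymptotic. The table compares information-theoretic linear protocols for one pair per client and constant $\ell$.

| Protocol | Collusion | Leakage bound | Bits per client | Dummies |
|---|---|---|---|---|
| Dense sharing [6] | $c<\ell$ | $0$ | $\Omega(n)$ | none |
| Point functions [7] | $c=1,\ \ell=3$ | $0$ | $2^{O((\log\log n)^2)}$ | none |
| Selective MPC [1] | $c<\ell/2$ | above $0.48$ | $O(\log(mnV))$ | $O(n)$ |
| Theorem 1 | $c<\ell$ | $2^{-\kappa}$ | $\mathrm{poly}(\kappa,\log(mnV))$ | $n^{1+\gamma}\,\mathrm{poly}(\kappa,\log(mnV))$ |

The bound of [7] is for a particular prime field chosen by that construction.

## 10 Discussion

Three gaps remain. First, Corollary 3 identifies an obstacle to the question of [3] but does not settle it. It covers the analyzers of [2, 3], which read a few counters per key, and we do not know whether it extends to all analyzers. Second, Theorem 4 produces codes that may be nonlinear, while our constructions need linear ones. The full equivalence is therefore for linear protocols. Third, the polylogarithmic factors in Theorem 1 are large, and we make no claim of practical efficiency.

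## 11 Related Work

**Private aggregation.** Random selection of nodes and geometric dummies come from Humphries et al. [1]. Murakami, Sei and Eriguchi [8] let an augmented shuffler sample records and add dummies. Under computational assumptions, two nodes can aggregate over large domains using point functions [9] or the protocol of Bell et al. [10]. In the shuffle model, the pure-DP histogram protocols of [2, 3] send at least $n$ messages per client. Our cover pairs, and the silent clients of Theorem 5, adapt ideas from [3]. The generating-function step in Appendix B is from [2].

**Codes and anonymity.** Hiding an input on a random curve goes back to Beaver and Feigenbaum [11]. Ishai, Kushilevitz, Ostrovsky and Sahai [12] sent such points anonymously to obtain computationally private information retrieval. Ishai, Kelkar, Lee and Ma [13] obtained information-theoretic retrieval in the shuffle model, with $n^\gamma$ communication and inverse-polynomial security. Without anonymity, the connection between point functions and private retrieval is well known [9, 14].

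The codes that our converses call for appear to be out of reach. Constant-query codes of polynomial length are listed as open in [7]. The linear-length codes of Kopparty et al. [15] use $2^{O(\sqrt{\log k\log\log k})}$ queries, and we know of no construction with the parameters of Corollary 3.

**Proof techniques.** Removing heavy queries follows Katz and Trevisan [4]. Our extraction combines entropy growth of random walks [16] with the Donoho–Stark uncertainty argument [17]. Its last step follows Briët, Dvir and Gopi [18], who used work of Mendelson and Vershynin [19] to turn average-case codes into worst-case ones.

## 12 Conclusion

Selecting nodes and adding geometric dummies can give negligible leakage against a dishonest majority, once keys are replaced by queries to a locally decodable code. Below leakage $\ln\frac{\ell}{\ell-c}$, such a code is also necessary for accurate aggregation through small linear sketches.

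## A Proof of Privacy

### Proof of Lemma 1

Fix a coalition $\mathcal C$ of size $c$, a node $j^*\notin\mathcal C$, and one client. It suffices to consider this client's messages together with the dummies for the pairs $(j,j^*)$, $j\in\mathcal C$. The coalition does not see the *subtract* copies of these dummies. Everything else in its view is independent of them and of the client's input, so adding it is post-processing.

The dummies for one pair have law $\mathrm{geo}(y)=(1-\rho)^{|\mathcal A|}\rho^{|y|}$. For a multiset $E$ of size $T_0$,
$$\mathrm{geo}(y-E)=\mathrm{geo}(y)\,\rho^{-T_0}\,\mathbf 1[E\le y].$$
The view $(y_j)_{j\in\mathcal C}$ therefore has probability
$$\prod_{j\in\mathcal C}\mathrm{geo}(y_j)\cdot\Big(1-\frac c\ell+\frac{\rho^{-T_0}}{\ell}\sum_{j\in\mathcal C}\pi_x(y_j)\Big).$$
The last factor is at least $1-c/\ell$. Changing $x$ changes it by at most $(c/\ell)\rho^{-T_0}\Delta$. ∎

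### Proof of Theorem 1

In the curve encoding there is exactly one message for each label $(j,p,t)$. Any $d$ of the corresponding points are independent and uniform, whatever the input.

Fix $y$, and let $A_i$ be the event that the $i$th message is absent from $y$. Then $\pi_x(y)$ is the probability that no $A_i$ occurs. These events are $d$-wise independent, and their probabilities do not depend on $x$. Let $S=\sum_i\Pr[A_i]$. We use the argument of [20].

Suppose $S\le d/6$. By the Bonferroni inequalities, $\pi_x(y)$ lies between the inclusion–exclusion sums truncated at orders $d-1$ and $d$. These sums are the same for all $d$-wise independent events with the given probabilities. They differ by at most $S^d/d!\le(e/6)^d\le2^{-d}$.

Suppose $S>d/6$. Choose a subfamily whose probabilities sum to a value in $(d/6-1,d/6]$. Comparing it with fully independent events, by the first case, gives $\pi_x(y)\le e^{1-d/6}+2^{-d}$ for every $x$.

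In both cases the values $\pi_x(y)$ differ by at most $4e^{-d/6}$. Take $d=\lceil6\ln(11\ell/\epsilon)\rceil$. Lemma 1 then gives leakage at most $\epsilon$.

Next take $u=\lceil(C_0\Lambda^2)^{1/\gamma}\rceil$ for a large absolute constant $C_0$. Since $d,r=O(\Lambda)$, we have $u^\gamma\ge4dr$ and $P=\Lambda^{O(1/\gamma)}$. By the prime number theorem, $Q\ge2^P>mV$, so the totals are exact. Finally,
$$T_0\le2\lambda P^2,\qquad |\mathcal A|\le T_0(2P)^{r+1},$$
$$(2P)^r\le(4dru)^r\le u^{(1+\gamma)r}\le\big(u(n+1)\big)^{1+\gamma}.$$
A client sends $O(T_0\log(\ell|\mathcal A|))$ bits, and there are at most $2\ell^2|\mathcal A|T_0$ dummies in expectation. These are the stated bounds. ∎

### Proof of Theorem 2

Use the code encoding and fix $y$. Let $B$ be the set of positions $\mu$ for which $+\mu$ or $-\mu$ is absent from $y$, and let $\eta=|B|/N$. Let $\pi_0(y)$ be the probability that the sum of the cover pairs is contained in $y$.

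If that sum is contained in $y$ and $D_k$ avoids $B\cup\{\mu_1,\dots,\mu_L\}$, then $E(k)\le y$. Smoothness therefore gives, for every $k$ including $\bot$,
$$\big(1-\sigma\eta-\sigma L/N\big)\,\pi_0(y)\le\pi_k(y)\le\pi_0(y)\le e^{-\eta L}.\tag{1}$$
Take $L=\lceil e\ell\sigma/\epsilon\rceil$ and repeat positions until $N\ge2L^2$. Since $\eta e^{-\eta L}\le1/(eL)$,
$$\Delta\le\frac{\sigma}{eL}+\frac{\sigma}{2L}\le\frac\sigma L.$$
Lemma 1 gives leakage at most $\epsilon$. The costs follow from $T_0=T+2L=O(\sigma)$. ∎

## B From Privacy to Smooth Queries

Let $g=1-(\ell/c)(1-e^{-\epsilon})$. This quantity is positive exactly when $\epsilon<\epsilon^*$.

**Lemma 2.** *Suppose that the leakage is $\epsilon<\epsilon^*$ and $\mathbb E|M(x)|\le T$ for all $x$. There is a set of at most $2|\mathcal M|$ positions, each labelled by a message, with the following property. Let $k$ be a key and let $\mathcal F$ be a family of multisets with $\Pr[M(k)\in\mathcal F]\ge1-g/4$. Then some distribution on $\mathcal F$ has smooth queries: if we draw $M$ from it and choose a uniformly random position for each label in $M$, every position is chosen with probability $O(T^2/|\mathcal M|)$.*

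*Proof.* Let $A$ be a set of messages addressed to one coalition, and let $Y(A)$ count the messages of $Y$ in $A$. For $z\in(0,1)$, the expectation $\mathbb E z^{Y(A)}$ is a product of positive factors, one for each party. Apply DP, cancel the factors of the unchanged parties, and let $z\to0$. This gives
$$\Pr[M(k)\text{ avoids }A]\ge e^{-\epsilon}\Pr[M(\bot)\text{ avoids }A].\tag{2}$$

Write $p_x(\mu)=\Pr[\mu\in M(x)]$, so that $\sum_\mu p_x(\mu)\le T$. Set
$$K=\frac{2\ell T}{cg},\qquad A_k=\{\mu:p_k(\mu)>Kp_\bot(\mu)\}.$$
Then $M(\bot)$ meets $A_k$ with probability at most $T/K$. By (2), $M(k)$ contains a message of $A_k$ addressed to a given coalition with probability at most $1-e^{-\epsilon}+T/K$.

A uniformly random coalition contains any given node with probability $c/\ell$. Averaging over coalitions gives
$$\Pr[M(k)\text{ meets }A_k]\le\frac\ell c\Big(1-e^{-\epsilon}+\frac TK\Big)=1-\frac g2.$$
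Condition $M(k)$ on lying in $\mathcal F$ and avoiding $A_k$. This event has probability at least $g/4$. Afterwards, each $\mu$ occurs with probability at most $4Kp_\bot(\mu)/g$.

Give the label $\mu$ to $1+\lfloor|\mathcal M|p_\bot(\mu)/T\rfloor$ positions. There are at most $2|\mathcal M|$ positions in total, and each is chosen with probability at most $4KT/(g|\mathcal M|)$. ∎

### Proof of Theorem 3

Apply Lemma 2 with $\mathcal F$ the support of $M(k)$. Give a position labelled $\mu$ the vector $\varphi(\mu)$. Add $|\mathcal M|$ positions with a new null label and vector zero.

Write each sampled multiset as a list, padded with null labels to length $T$. Give each of the $T$ slots its own copy of all positions, and choose a random position with the required label in each copy. The chosen positions are distinct, and their vectors sum to $e_k$. There are at most $3T|\mathcal M|$ positions, each chosen with probability $O(T^2/|\mathcal M|)$. ∎

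## C From Accuracy to Codewords

Equip $\mathbb R^n$ with the normalized norm $\|f\|_n=(n^{-1}\sum_kf(k)^2)^{1/2}$. We use the following result.

**Fact** ([19], Theorem 1). *There are absolute constants $K_0,c_0>0$ with the following property. Suppose that the elements of $\mathcal H\subseteq[-1,1]^n$ have pairwise distances greater than $t\in(0,1)$. Then there are a set $I\subseteq[n]$ with $|\mathcal H|\le(2/t)^{K_0|I|}$ and levels $t_k\in[-1,1]$, such that every $x\in\{\pm1\}^I$ has some $f\in\mathcal H$ with $x_k(f(k)-t_k)\ge c_0t$ for all $k\in I$.*

The next lemma uses accuracy alone. Its codewords are characters of the sketch group.

**Lemma 3.** *Fix $\gamma\in(0,1]$, let $\tau=\gamma/16$, and fix $0<\delta\le\tau/200$. There is a constant $C$ for which the following holds. Suppose that a protocol with an $s$-bit sketch has error $\alpha$, with $n\ge C$ and $m\ge C\alpha^{2+\gamma}(s+n)$. Then there are a set $U$ of keys and families $\mathcal F_k$, $k\in U$, such that:*

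1. *$\Pr[M(k)\in\mathcal F_k]\ge1-\delta$ for each $k\in U$.*
2. *Let $T'\ge1$ be an integer, and let each $\mathcal D_k$ be any distribution on members of $\mathcal F_k$ of size at most $T'$. Then there are $I\subseteq U$ with $|I|=\Omega(n)$ and $\mathrm{Enc}:\{\pm1\}^I\to\Sigma^{\mathcal M}$ with $|\Sigma|=O(\alpha^2T')$. For every $x$ and every $k\in I$, the bit $x_k$ can be predicted with constant advantage from $M\sim\mathcal D_k$ and the symbols of $\mathrm{Enc}(x)$ indexed by $M$.*

*Proof.* Let $G$ be the sketch group. Fix the analyzer's coins so that it becomes a function $A:G\to\mathbb R^n$ that succeeds with probability at least $7/8$. Set
$$J=\big\lceil(12\alpha)^{1/(1-2\tau)}\big\rceil,\quad \omega=e^{2\pi i/J},\quad \Gamma=G\times\mathbb Z_J^n,\quad \xi=\frac{\ln|\Gamma|}{m}.$$
We have $J=O(\alpha^{1+\gamma/4})$, and hence $J^2\ln J=O(\alpha^{2+\gamma})$. For large $C$, it follows that $2\xi J^2\le\delta^3$.

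**Step 1: One more client barely moves the state.** Let $X=(\varphi(M(k)),e_k)\in\Gamma$ for a uniform key $k$, and let $X_1,X_2,\dots$ be independent copies. Define
$$S_t=(\varphi(Y_0),0)+X_1+\dots+X_t.$$
Thus $S_m$ consists of the sketch and the true histogram modulo $J$. Independence and symmetry give
$$(m+1)\,I(X_{m+1};S_{m+1})\le I(X_1,\dots,X_{m+1};S_{m+1})\le\ln|\Gamma|.$$
Let $\psi$ and $\psi'$ be the square roots of the probability mass functions of $S_m$ and $S_{m+1}$. Since $\mathrm{KL}(p\,\|\,q)\ge\|\sqrt p-\sqrt q\|_2^2$,
$$\mathbb E_X\|\psi(\cdot-X)-\psi'\|_2^2\le\xi.$$

For a character $\chi$ of $\Gamma$, put $\hat\psi(\chi)=|\Gamma|^{-1/2}\sum_v\psi(v)\chi(v)$. Then $\nu(\chi)=|\hat\psi(\chi)|^2$ is a probability distribution. Translation by $X$ multiplies $\hat\psi(\chi)$ by $\chi(X)$. By Parseval's identity, and because the mean minimizes expected squared distance,
$$\mathbb E_{\chi\sim\nu}\big[1-|\mathbb E_X\chi(X)|^2\big]\le\xi.$$
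Let $z_\chi$ be a unit complex number in the direction of $\mathbb E_X\chi(X)$. Then $\mathbb E_X|\chi(X)-z_\chi|^2=2(1-|\mathbb E_X\chi(X)|)$, so
$$\mathbb E_{\chi\sim\nu}\,\mathbb E_X|\chi(X)-z_\chi|^2\le2\xi.\tag{3}$$

**Step 2: Characters can be decoded locally.** Write $\chi=(\theta,b)$, where $\theta$ is a character of $G$, $b\in\mathbb Z_J^n$, and $\chi(v,h)=\theta(v)\omega^{-\langle b,h\rangle}$. Say that a multiset $M$ *reads $k$ under $\chi$* if
$$\Big|\,\overline{z_\chi}\prod_{\mu\in M}\theta(\varphi(\mu))-\omega^{b_k}\Big|\le\frac1J,$$
where the product counts multiplicities. By (3) and Markov's inequality, this fails with probability at most $2\xi J^2\le\delta^3$ over $\chi\sim\nu$, uniform $k$ and $M\sim M(k)$.

Let $\mathcal F_k$ consist of the multisets that read $k$ with probability at least $1-\delta$ over $\chi$. Let $U$ consist of the keys with $\Pr[M(k)\in\mathcal F_k]\ge1-\delta$. Two more applications of Markov's inequality give $|U|\ge(1-\delta)n$.

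Now fix the distributions $\mathcal D_k$. Let $\mathrm{err}_k(\chi)$ be the probability that $M\sim\mathcal D_k$ fails to read $k$ under $\chi$. Its mean over $\chi$ is at most $\delta$. Therefore
$$\mathcal X=\Big\{\chi:\sum_{k\in U}\mathrm{err}_k(\chi)\le2\delta n\Big\}\qquad\text{satisfies}\qquad\nu(\mathcal X)\ge\tfrac12.$$

**Step 3: Accuracy forces many different vectors $b$.** Let $\mathcal B$ be the set of second components of characters in $\mathcal X$. Let $\psi_1$ be the restriction of $\psi$ to the pairs $(v,h)$ in which $h$ is congruent to an integer vector within $\ell_\infty$-distance $\alpha$ of $A(v)$. Accuracy gives $\|\psi-\psi_1\|_2^2\le1/8$.

For each $v$ there are at most $(3\alpha)^n$ such $h$. Parseval's identity on $G$ and Cauchy–Schwarz give, for every $b$,
$$\sum_\theta|\hat\psi_1(\theta,b)|^2=J^{-n}\sum_v\Big|\sum_h\psi_1(v,h)\omega^{-\langle b,h\rangle}\Big|^2\le(3\alpha/J)^n.$$
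The triangle inequality in $\ell_2(\mathcal X)$ now gives
$$\sqrt{1/2}\le\sqrt{|\mathcal B|(3\alpha/J)^n}+\sqrt{1/8}.$$
Hence $|\mathcal B|\ge\frac18\big(J/(3\alpha)\big)^n$.

**Step 4: Rounding and packing.** Choose one character in $\mathcal X$ for each $b\in\mathcal B$. Round each $z_\chi$ to the nearest $(13J)$th root of unity, and keep the characters having the most common rounded value $z$.

To each remaining character associate a word in $\Sigma^{\mathcal M}$. Its symbol at $\mu$ is $\theta(\varphi(\mu))$, rounded to the nearest $(13JT')$th root of unity. Given $M$, multiply its symbols together and multiply by $\bar z$. Let $\mathrm{dec}_\chi(M)$ be the exponent of the nearest power of $\omega$.

For $|M|\le T'$, the total rounding error is at most $1/(2J)$. Distinct powers of $\omega$ are at least $4/J$ apart. Thus $\mathrm{dec}_\chi(M)=b_k$ whenever $M$ reads $k$ under $\chi$.

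A Hamming ball of radius $\tau n$ in $\mathbb Z_J^n$ has at most $2^nJ^{\tau n}$ points. We can therefore greedily select at least
$$\frac1{104J}\Big(\frac{J^{1-\tau}}{6\alpha}\Big)^n\ge\frac{(2J^\tau)^n}{104J}\ge\frac{2^n}{104}$$
characters whose vectors $b$ have pairwise Hamming distance greater than $\tau n$. Keep $\lceil e^{\tau n/40}\rceil$ of them.

**Step 5: Obtaining every message.** Choose independent uniformly random functions $\mathrm{sg}_k:\mathbb Z_J\to\{\pm1\}$, and map each $b$ to the sign vector $(\mathrm{sg}_k(b_k))_k$. By the Chernoff bound, two selected sign vectors differ in fewer than $\tau n/4$ coordinates with probability at most $e^{-\tau n/16}$. By a union bound, we can fix the functions so that all selected sign vectors are at least $\sqrt\tau$ apart in $\|\cdot\|_n$.

For each selected character, define
$$f_\chi(k)=\mathbb E_{M\sim\mathcal D_k}\,\mathrm{sg}_k(\mathrm{dec}_\chi(M))\quad\text{for }k\in U,$$
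and $f_\chi(k)=0$ otherwise. Since $\chi\in\mathcal X$, the squared distance from $f_\chi$ to its sign vector is at most $8\delta+\delta$. The functions $f_\chi$ thus have pairwise distance at least $\sqrt\tau-6\sqrt\delta>\sqrt\tau/2$.

Apply the Fact with $t=\sqrt\tau/2$. It gives a set $I$ of size $\Omega(n)$ and levels $t_k$. We have $I\subseteq U$, because every $f_\chi$ vanishes outside $U$. Encode $x\in\{\pm1\}^I$ by the word of a character satisfying $x_k(f_\chi(k)-t_k)\ge c_0t$ on $I$.

To decode bit $k$, draw $M\sim\mathcal D_k$ and output a random sign with mean $(\mathrm{sg}_k(\mathrm{dec}_\chi(M))-t_k)/2$. The output is correct with probability at least $1/2+c_0t/4$. ∎

### Proof of Theorem 4

Apply Lemma 3 with $\delta=\min\{\tau/200,\ g/8,\ e^{-2\epsilon}/16\}$.

*Part 1.* For $k\in U$, the multiset $M(k)$ lies in $\mathcal F_k$ and has size at most $8T/g$ with probability at least $1-g/4$. Apply Lemma 2 to this family to obtain $\mathcal D_k$. Take the code of Lemma 3, and store the symbol indexed by $\mu$ at every position labelled $\mu$. The decoder reads one position for each distinct message of $M$. Lemma 2 gives the length and smoothness.

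*Part 2.* Fix $k\in U$, and let $Z_k$ be the event that $Y$ does not contain a sum of $\lceil m/2\rceil$ members of $\mathcal F_k$. If all clients hold $k$, then $Z_k$ requires more than half of them to send a multiset outside $\mathcal F_k$. This has probability at most $2^m\delta^{m/2}$.

Since $c=\ell$, the whole of $Y$ is $\epsilon$-DP. On the dataset in which all inputs are $\bot$, we therefore have
$$\Pr[Z_k]\le(2e^\epsilon\sqrt\delta)^m\le2^{-m}.$$
On the same dataset, $|Y|\le4mT$ with probability at least $1/2$. As $n2^{-m}<1/2$, some multiset $y$ of size at most $4mT$ avoids every $Z_k$.

Use the elements of $y$, with multiplicity, as positions. For each $k\in U$, they contain $\lceil m/2\rceil$ disjoint members of $\mathcal F_k$. At least $m/4$ of these have size at most $16T$. Let $\mathcal D_k$ be uniform on them, and apply Lemma 3. Each position is read with probability at most $4/m\le16T/|y|$. ∎

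## D Proof of Theorem 5

Use the code encoding, with
$$a=\frac\epsilon8,\qquad q=\frac\beta m,\qquad L=\Big\lceil\frac\sigma a\ln\frac2{aq}\Big\rceil,\qquad\rho=e^{-a/T_0}.$$
Repeat positions until $N\ge\sigma L/a$. Each client is silent with probability $q$ and otherwise sends $E(k)$.

Let $\mathrm{lap}$ be the law modulo $Q$ of $n$ independent integers, each with mass proportional to $e^{-a|i|}$. The generator draws $z\sim\mathrm{lap}$. It then sends $y\sim\mathrm{geo}$ conditioned on $\varphi(y)=z$. We make no claim about the running time of this step. The node outputs $\varphi(Y)$.

**Accuracy.** With probability at least $1-\beta$, no client is silent. The output is then the frequency vector plus $z$.

**Privacy.** Let $w(z)=\Pr_{y\sim\mathrm{geo}}[\varphi(y)=z]$. Adding a fixed decoding set, with either sign, shows that $w(z\pm e_k)\ge\rho^Tw(z)$. Hence $w$ is positive, and $H=\mathrm{lap}/w$ changes by a factor of at most $e^{2a}$ under a unit step.

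The generator's law is $\mathrm{geo}(y)H(\varphi(y))$. Adding one client with input $k$ multiplies this by
$$q+(1-q)\,e^a\,\pi_k(y)\,\frac{H(\varphi(y)-e_k)}{H(\varphi(y))}.\tag{4}$$
We compare $k$ with $\bot$ using (1).

- If $\eta\le a/\sigma$, both $\pi_k(y)$ and $\pi_\bot(y)$ lie between $(1-2a)\pi_0(y)$ and $\pi_0(y)$. The two values of (4) have ratio at most $e^{2a}/(1-2a)\le e^{5a}$.
- If $\eta>a/\sigma$, then $\pi_0(y)\le aq/2$. Both values of (4) lie in $[q,(1+a)q]$.

The other clients' messages are post-processing, so the protocol is $\epsilon$-DP.

**Communication.** A client sends at most $T_0=O(W)$ messages. Let $\|z\|_1$ be the least norm of an integer representative of $z$. Starting from the empty multiset and taking unit steps gives
$$w(z)\ge(1-\rho)^{2N}\rho^{T\|z\|_1}.$$
Also, $\mathbb E_{\mathrm{geo}}\,\rho^{-|y|/2}=(1+\sqrt\rho)^{2N}\le2^{2N}$. Conditioning on $\varphi(y)=z$ and applying Jensen's inequality yields
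$$\mathbb E\big[\,|y|\ \big|\ z\,\big]\le\frac{4NT_0}{a}\ln\frac2{1-\rho}+2T\|z\|_1.$$
Finally, $\mathbb E\|z\|_1=O(n/a)$ and $n\le N$. The generator therefore sends $NW^{O(1)}$ messages in expectation. ∎
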